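# Relaxed alternating projection methods without knowledge of the distance between the sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{k+1}=P_A(x_k+\mu_k(P_AP_Bx_k-x_k))$ for closed convex subsets $A,B$ of a real Hilbert space whose distance $\delta$ is attained. Cegielski and Suchocka proved its weak convergence for step sizes built from upper bounds of $\delta$, and observed acceleration when $\delta$ is known. We extend their theorem to a larger class of step sizes and select from it one rule that needs no information on $\delta$.

Under this rule the residual first drops to $\eta$ within $O((R/\eta)^{0.787})$ iterations, where $R$ is the initial distance to $\operatorname{Fix}P_AP_B$. The implied constant is absolute but large. The earlier step sizes, with exact $\delta$ and constant relaxation, can need a number of iterations proportional to $R/\eta$. If the iterates satisfy an angle condition, whose constant is unknown to the rule, they converge linearly in norm.

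**Key words:** alternating projection method, extrapolation, weak convergence, linear convergence

**AMS Subject Classification:** 65K05, 47H09, 90C25

## 1. Introduction

Let $A,B$ be nonempty closed convex subsets of a real Hilbert space $\mathcal H$, possibly disjoint. We look for a pair of points realizing
$$\delta=\inf\{\|a-b\|:a\in A,\ b\in B\},$$
and assume throughout that one exists. Put $T=P_AP_B$. The set $F=\operatorname{Fix}T$ is then nonempty, closed and convex, and the solutions are the pairs $(z,P_Bz)$ with $z\in F$ [BB94, Lemma 2.2].

The *relaxed alternating projection method* (RAP-method) is
$$x_0\in A,\qquad x_{k+1}=P_A(x_k-\mu_kd_k),\tag{1}$$
where
$$t_k=Tx_k,\qquad d_k=x_k-t_k,\qquad c_k=P_Bx_k-t_k .$$
If $d_k=0$, the sequence is constant from then on, so we assume $d_k\ne0$ whenever we divide by it.

Cegielski and Suchocka [CS08] take $\mu_k=\lambda_k\sigma_k$ with $\lambda_k\in[\varepsilon,2-\varepsilon]$, $\varepsilon>0$, and
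$$\sigma_k=\frac{\|c_k\|^2-\tilde\delta_k\|P_Bx_k-x_k\|+\langle P_Bx_k-x_k,t_k-x_k\rangle}{\|d_k\|^2}\tag{2}$$
or, for affine $A$,
$$\sigma_k=1+\frac{(\|c_k\|-\tilde\delta_k)^2}{\|d_k\|^2}.\tag{3}$$
Here $\tilde\delta_k\in[\delta,\|c_k\|]$. They show that $\sigma_k\ge\frac12$ and that, for $z\in F$,
$$\langle d_k,x_k-z\rangle\ge\sigma_k\|d_k\|^2,\qquad \|x_{k+1}-z\|^2\le\|x_k-z\|^2-\lambda_k(2-\lambda_k)\sigma_k^2\|d_k\|^2\tag{4}$$
[CS08, Lemmas 3, 7, 13, Theorem 8, Corollary 14]. Their main result, Theorem 15, is the weak convergence of $(x_k)$ to a point of $F$. In their experiments the method is fast for $\tilde\delta_k=\delta$, but can be as slow as plain alternating projections for $\tilde\delta_k=\|c_k\|$. Cegielski and Dylewski [CD10] later replaced $\delta$ by an estimate updated during the iteration. We know of no rate for that method.

To measure what the knowledge of $\delta$ can give, put $r_k=\operatorname{dist}(x_k,F)$ and
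$$\gamma(x)=\frac{\langle x-Tx,\,x-P_Fx\rangle}{\|x-Tx\|\operatorname{dist}(x,F)},\qquad x\in A\setminus F.$$
By the first inequality in (4), $\sigma_k\|d_k\|\le\gamma(x_k)r_k$. So the second inequality certifies at best $r_{k+1}^2\le(1-\gamma(x_k)^2)r_k^2$, even with exact $\delta$.

Can this speed be reached without knowing $\delta$, while keeping weak convergence for all $A$ and $B$? Our main results, Theorems 8 and 9, show that it can, asymptotically and up to an absolute factor in the number of iterations. Theorem 8 contains [CS08, Theorem 15] and admits two further kinds of steps. Theorem 9 concerns one explicit rule built from them. This rule also has a better worst-case exponent than (2) and (3) with exact $\delta$ and constant $\lambda_k$ (Example 13).

Several ideas are borrowed.

- Geometrically decreasing step lengths under an angle condition go back to Shor and Goffin [Gof77].
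- Doubling a guess of an unknown condition number appears in [JM20]. Estimating the distance to a solution by the displacement of the iterates appears in [IHC23].
- Joining two copies of a schedule by a long step is due to Altschuler and Parrilo [AP23]. Our inequality (10) is modelled on the primitive schedules of Zhang and Jiang [ZJ24].

For affine $A$, (1) is the gradient method for $\frac12\operatorname{dist}^2(\cdot,B)$ on $A$. For gradient methods the exponent
$$p=\log_2(1+\sqrt2)\approx1.2716$$
is known [AP23, WMYZ24], and so are steps adapted to the local curvature [MM20]. Bok and Altschuler [BA25] obtain the exponent $p$ for the projected gradient method $x\mapsto P_A(x+\mu(P_Bx-x))$. For general $A$ this is a different iteration from (1), and $I-T$ need not be a gradient.

Section 2 constructs blocks of steps that are quasi-nonexpansive as a whole. Section 3 defines the rule, and Section 4 proves the main results. Section 5 applies them to two classes of test problems.

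## 2. Quasi-nonexpansivity of blocks of relaxed alternating projections

Call a pair $(y,w)$ *feasible* if $y\in A$ and $y+w\in B$. Every pair $(t_i,c_i)$ is feasible. Define
$$\Lambda_i(w)=\|c_i\|^2-\|w\|^2-2\langle d_i,c_i-w\rangle,\qquad G_{ij}=-\Lambda_j(c_i).$$

**Lemma 1.** *Let $x_i,x_j\in A$ be arbitrary, let $V=d_i-d_j$, and let $(y,w)$ be feasible. Then*
$$2\langle d_i,t_i-y\rangle\ge\Lambda_i(w)+\|c_i-w\|^2\ge\|c_i\|^2-\|w\|^2-\|d_i\|^2,\tag{5}$$
$$\Lambda_i(w)=\Lambda_j(w)+G_{ij}-2\langle V,c_i-w\rangle,\tag{6}$$
$$2\langle d_j,t_i-t_j\rangle\le G_{ij}\le2\langle d_i,t_i-t_j\rangle+\|V\|^2,\tag{7}$$
$$\langle V,x_i-x_j\rangle\ge\tfrac34\|V\|^2.\tag{8}$$

**Proof.** The characterization of the two projections gives
$$\langle c_i,t_i-y\rangle\ge0,\qquad\langle c_i-d_i,\,y+w-t_i-c_i\rangle\ge0.$$
Their sum is $\langle d_i,t_i-y\rangle\ge\langle c_i-d_i,c_i-w\rangle$, which is the first inequality in (5). The second follows by completing a square.

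The function $\Lambda_i-\Lambda_j$ is affine, has gradient $2V$, and equals $G_{ij}$ at $c_i$. This proves (6).

Put $Z=c_i-c_j$. Apply (5) at $x_j$ to $(t_i,c_i)$ and at $x_i$ to $(t_j,c_j)$. With (6) this gives
$$2\langle d_j,t_i-t_j\rangle+\|Z\|^2\le G_{ij}\le2\langle d_i,t_i-t_j\rangle+2\langle V,Z\rangle-\|Z\|^2.$$
This implies (7). It also gives $\langle V,t_i-t_j\rangle\ge\|Z\|^2-\langle V,Z\rangle\ge-\frac14\|V\|^2$, which is (8). ∎

Inequality (8) is the known averagedness of $T$. For $x_j=z\in F$ it yields
$$\langle d_i,x_i-z\rangle\ge\tfrac34\|d_i\|^2,\qquad\|d_i\|\le\tfrac43r_i.\tag{9}$$

A *block* is a list of steps $(\mu_0,\dots,\mu_n)$ with $\mu_n=1$. Let $s$ be their sum. We call the block *stable* if the following two statements hold for every $u\in\mathcal H$ and every feasible $(y,w)$, when (1) is started at $x_0=P_Au$. First,
$$\|t_n-y\|^2+s\Lambda_n(w)+s^2\|d_n\|^2+\frac{20}{s}\|u-t_n-sd_n\|^2\le\|u-y\|^2.\tag{10}$$
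Second, if $\Gamma\ge0$ and $\|w\|^2-\|c_i\|^2\le\Gamma$ for all $i\le n$, then
$$\|x_j-y\|^2\le\|u-y\|^2+s\Gamma\qquad(j\le n).\tag{11}$$

Let $W_0$ consist of $N=10^6$ steps equal to $\frac14$, followed by the step $1$. Given $W_q$ with sum $s_q$, put $\beta_q=(\sqrt2-1)s_q-100$. The block $W_{q+1}$ consists of two copies of $W_q$, with the last step of the first copy changed to $1+\beta_q$.

Thus $W_q$ has $2^q(N+1)$ steps, $s_0=250001$, and $s_{q+1}=(1+\sqrt2)s_q-100$. Consequently
$$s_q\ge\tfrac12\,2^{pq}s_0,\qquad s_{q+1}\le3s_q.$$

**Lemma 2.** *The block $W_0$ is stable.*

**Proof.** Write $s=s_0$. For $i<N$ the point $x_i-\frac14d_i$ lies in $A$, so
$$\|x_{i+1}-y\|^2=\|x_i-y\|^2-\tfrac12\langle d_i,t_i-y\rangle-\tfrac7{16}\|d_i\|^2.\tag{12}$$
By (5), the right side is at most $\|x_i-y\|^2+\Gamma/4$. Since $\|x_0-y\|\le\|u-y\|$, this proves (11). We prove (10) in two steps.

*Step 1: (10) without its last term.* For $1\le j\le N$ put $\theta_j=\|d_{j-1}\|^2-\|d_j\|^2$. By (8),
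$$\theta_j\ge5\|d_{j-1}-d_j\|^2.\tag{13}$$
Define $S_j=j/4$ and
$$\Psi_j=\|x_j-y\|^2+S_j\Lambda_j(w)+(S_j^2+2S_j)\|d_j\|^2.$$
Fix $j\ge1$ and put $i=j-1$, $S=S_j$, $V=d_i-d_j$. By (12) and (5),
$$\Psi_i\ge\|x_j-y\|^2+S\Lambda_i(w)+\tfrac14\|c_i-w\|^2+(S^2+\tfrac32S)\|d_i\|^2.$$
By (6),
$$S\Lambda_i(w)+\tfrac14\|c_i-w\|^2\ge S\Lambda_j(w)+SG_{ij}-4S^2\|V\|^2.$$
Since $t_i-t_j=\frac14d_j-\frac34V$ and $2\langle d_j,V\rangle\le\theta_j$, (7) gives $G_{ij}\ge\frac12\|d_j\|^2-\frac34\theta_j$. Together with (13), these estimates yield $\Psi_{j-1}\ge\Psi_j+j^2\theta_j/80$.

Also, by (5), $\|t_N-y\|^2\le\|x_N-y\|^2-\Lambda_N(w)-\|d_N\|^2$. With $\Sigma=\sum_{j=1}^Nj^2\theta_j$ we obtain
$$\|t_N-y\|^2+s\Lambda_N(w)+s^2\|d_N\|^2+\frac{\Sigma}{80}\le\|x_0-y\|^2\le\|u-y\|^2-\|u-x_0\|^2.\tag{14}$$

*Step 2: the last term.* We use suffix averages, as in [SZ13]. Put
$$\tau_i=1+\frac{N-i}4,\qquad\omega_i=\frac{x_i-t_N}{\tau_i},\qquad\Theta_i=\|d_i\|^2-\|d_N\|^2.$$
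The first inequality in (14) holds for any number of steps $\frac14$. Apply it to the run starting at $x_i$, with $(y,w)=(t_i,c_i)$, and use the upper bound in (7). This gives
$$\|\tau_i(\omega_i-d_i)-d_i\|^2\le\tau_i^2\Theta_i+\|d_i\|^2+\tau_i\|d_i-d_N\|^2.$$
By (13), $\|d_i-d_N\|^2\le(N-i)\Theta_i/5\le\tau_i\Theta_i$. The vector $\omega_i$ is a convex combination of $d_i,\dots,d_N$, whose norms do not increase, so $\langle\omega_i-d_i,d_i\rangle\le0$. Hence
$$\|\omega_i-d_i\|^2\le2\Theta_i\le\frac{2\Sigma}{(i+1)^2}.$$
Now $\omega_N=d_N$, $\omega_i-\omega_{i+1}=(d_i-\omega_i)/(N-i+3)$, and $N+4=4s$. Therefore
$$s\|\omega_0-d_N\|\le\frac{\sqrt{2\Sigma}}4\sum_{i=0}^{N-1}\Big(\frac1{i+1}+\frac1{N-i+3}\Big)\le\frac{30}4\sqrt{2\Sigma}.$$
Thus $\|x_0-t_N-sd_N\|^2\le9000\,\Sigma/80$, and by the Cauchy–Schwarz inequality
$$\|u-t_N-sd_N\|^2\le9001\big(\|u-x_0\|^2+\Sigma/80\big).$$
Since $20/s\le1/9001$, (10) follows from (14). ∎

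**Lemma 3.** *If $W_q$ is stable, then so is $W_{q+1}$.*

**Proof.** Write
$$s=s_q,\qquad\beta=\beta_q,\qquad\alpha=\beta/s,\qquad L=2+\alpha,\qquad\chi=1-2\alpha-\alpha^2.$$
Then $s_{q+1}=Ls$ and
$$0.4\le\alpha\le\sqrt2-1,\qquad\chi\ge\frac{200}s,\qquad\frac{(s+\beta)^2}\beta\le5s\le s^2-\beta^2.$$
Let $n$ and $l$ be the last indices of the two copies. The second copy starts at $P_Au'$, where $u'=t_n-\beta d_n$. Put $X=u-t_n-sd_n$. Expanding $\|u'-y\|^2$, and using (5) at $x_n$ and (10) for the first copy, we get
$$\|u'-y\|^2+(s+\beta)\Lambda_n(w)+\beta\|c_n-w\|^2+(s^2-\beta^2)\|d_n\|^2+\frac{20}s\|X\|^2\le\|u-y\|^2.\tag{15}$$
Under the hypothesis of (11),
$$(s+\beta)\Lambda_n(w)+\beta\|c_n-w\|^2\ge-(s+\beta)\Gamma-5s\|d_n\|^2.$$
Hence $\|u'-y\|^2\le\|u-y\|^2+(s+\beta)\Gamma$. So (11) for the two copies gives (11) for $W_{q+1}$.

To prove (10), put
$$Q=u'-t_l,\quad Y=Q-sd_l,\quad U=Q-sd_n,\quad V=d_n-d_l=\frac{Y-U}s,$$
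$$G=G_{nl},\qquad E=s^2\|d_l\|^2+\frac{20}s\|Y\|^2.$$
Add (10) for the second copy to (15), and use (6). This gives
$$\|t_l-y\|^2+Ls\Lambda_l(w)+\Omega\le\|u-y\|^2,\tag{16}$$
where
$$\Omega=(s+\beta)G+(s^2-\beta^2)\|d_n\|^2+E+\frac{20}s\|X\|^2-5s\|V\|^2.$$
Next apply (10) for the second copy to the pairs $(t_n,c_n)$ and $(t_l,c_l)$, and use (7). Since $t_n-t_l=Q+\beta d_n$, we obtain
$$sG\ge\|Q\|^2+2\beta\langle Q,d_n\rangle+E,\qquad\|Q\|^2\ge E,\qquad 2\langle d_n,Q+\beta d_n\rangle+\|V\|^2\ge G.$$
Multiply these by $L$, $L^2-L-1$ and $s$, respectively, and add. We have $(L-1)s=s+\beta$, $\ 2L+1-L^2=\chi$ and $L\alpha-1=-\chi$. It follows that
$$\Omega\ge L^2E+\chi\|U\|^2+\frac{20}s\|X\|^2-\frac6s\|Y-U\|^2.$$
Since $6\|Y-U\|^2\le3\|LY\|^2+12\|U\|^2$,
$$\Omega\ge(Ls)^2\|d_l\|^2+\frac1s\big(20\|X\|^2+17\|LY\|^2+188\|U\|^2\big).$$
Finally, $u-t_l-Lsd_l=X+LY-(L-1)U$, and
$$\frac1{20}+\frac1{17}+\frac{(L-1)^2}{188}\le0.12\le\frac L{20}.$$
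By the Cauchy–Schwarz inequality,
$$\Omega\ge(Ls)^2\|d_l\|^2+\frac{20}{Ls}\|u-t_l-Lsd_l\|^2.$$
With (16), this is (10) for $W_{q+1}$. ∎

**Corollary 4.** *Apply $W_q=(\mu_0,\dots,\mu_n)$ to $x_0\in A$. Then, for every $z\in F$,*
$$\|x_{n+1}-z\|^2\le\|x_0-z\|^2-\tfrac12s_q^2\|d_{n+1}\|^2,\qquad\max_{j\le n}\|x_j-x_0\|\le3s_q\|d_0\|.\tag{17}$$

**Proof.** Write $s=s_q$. The vector $v=P_Bz-z$ has minimal norm in the convex set $B-A$. Hence $\|c_n\|^2-\|v\|^2\ge\|c_n-v\|^2$, and so $\Lambda_n(v)\ge-\|d_n\|^2$. Moreover $x_{n+1}=Tx_n$, so $\|d_{n+1}\|\le\|d_n\|$ by nonexpansivity of $T$. The first claim now follows from (10) with $(y,w)=(z,v)$.

Let $M$ be the maximum in (17). By (5) and nonexpansivity, for $i\le n$,
$$\|c_0\|^2-\|c_i\|^2\le2\langle d_0,t_0-t_i\rangle+\|d_0\|^2\le2M\|d_0\|+\|d_0\|^2.$$
Thus (11), with $u=x_0$ and $(y,w)=(t_0,c_0)$, gives $M^2\le2(s+1)M\|d_0\|+s\|d_0\|^2$. This forces $M\le3s\|d_0\|$. ∎

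The *sweep of order $q$* is the list of blocks $W_0,W_1,\dots,W_q$, applied in this order.

## 3. Step sizes that do not depend on the distance

An *$\ell$-step*, where $\ell\ge0$, is an iteration of (1) with
$$\mu_k=\max\{1,\ \ell/\|d_k\|\}.$$

**Lemma 5.** *For an $\ell$-step and every $z\in F$,*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\tfrac12\|d_k\|^2+\ell^2.\tag{18}$$
*If also $\gamma(x_k)\ge\gamma>0$, then*
$$r_{k+1}\le\max\{r_k-\gamma\ell/6,\ 3\ell/\gamma\}.\tag{19}$$

**Proof.** Either $\mu_k\|d_k\|=\ell$, or $\mu_k=1$ and $\|d_k\|^2\le\frac43\langle d_k,x_k-z\rangle$ by (9). In both cases
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\tfrac23\mu_k\langle d_k,x_k-z\rangle+\ell^2.$$
Now (18) follows from (9) and $\mu_k\ge1$.

Taking $z=P_Fx_k$ and using $\mu_k\|d_k\|\ge\ell$, we get
$$r_{k+1}^2\le r_k^2-\tfrac23\gamma\ell r_k+\ell^2.$$
For $r_k\ge3\ell/\gamma$, the right side is at most $(r_k-\gamma\ell/6)^2$. On the interval $[0,3\ell/\gamma]$ it is convex in $r_k$, and at both endpoints it is at most $(3\ell/\gamma)^2$. ∎

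**Rule R.** Set $\varrho=\|d_0\|$. For $m=1,2,\dots$ perform the following *cycle*, carrying $\varrho$ over from one cycle to the next.

1. *Search.* Put $\ell=\varrho/(16m^22^m)$ and make a *round* of $16m^24^m$ consecutive $\ell$-steps. If the first and last points of the round are more than $\varrho$ apart, double $\varrho$ and repeat the search.
2. *Contraction.* Halve $\ell$, make $4^m$ consecutive $\ell$-steps, and repeat. Before each step, test whether $\|d_k\|\le2^m\ell$. Leave the contraction as soon as the test fails.
3. *Sweep.* Apply the sweep of order $q_m$, where $q_m$ is the least integer with $2^{q_m}\ge m^34^m$.

A contraction may go on forever. The rule is invariant under scaling and needs no projections beyond those in (1).

From now on $R=r_0>0$, and logarithms are to base 2.

**Lemma 6.** *Under Rule R one always has $\varrho\le7R$, and the sum of $\ell^2$ over all $\ell$-steps is at most $9R^2$. Every iterate at which an $\ell$-step or a block begins satisfies $\|x_k-P_Fx_0\|^2\le10R^2$.*

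**Proof.** A round of cycle $m$ contributes $\varrho^2/(16m^2)$ to the sum, and $\varrho$ doubles between the rounds of a cycle. The contraction contributes at most $\varrho^2/(3(16m^2)^2)$. So at any moment the sum accumulated so far is at most
$$\frac32\sum_{m\ge1}\frac{\varrho^2}{16m^2}\le\frac{\varrho^2}6,$$
where $\varrho$ is the current value.

By (17) and (18), the iterates so far that begin or end an $\ell$-step or a block satisfy $\|x_k-P_Fx_0\|^2\le R^2+\varrho^2/6$. A doubling therefore requires $\varrho^2<4(R^2+\varrho^2/6)$, which implies $2\varrho<7R$. Initially $\varrho\le\frac43R$ by (9). All three claims follow. ∎

In particular, $\varrho$ is doubled at most $J=\log(7R/\|d_0\|)$ times in the whole run.

**Lemma 7.** *Let $2^m\gamma\ge8$. Suppose that the test of cycle $m$ is made at $x_k$, and that $\gamma(x_i)\ge\gamma$ at all $\ell$-steps with $i<k$. Then the test succeeds.*

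**Proof.** Let $x_a$ and $x_b$ be the first and last points of the final round of the search. This round has $2^m\varrho/\ell$ steps, so (19) gives
$$r_b\le\max\{r_a-2^m\gamma\varrho/6,\ 3\ell/\gamma\}.$$
On the other hand, $r_b\ge r_a-\|x_b-x_a\|\ge r_a-\varrho$. Since $2^m\gamma>6$, it follows that $r_b\le3\ell/\gamma$.

After $\ell$ is halved, the distance to $F$ is at most $6\ell/\gamma$. By (19) this bound persists during the next $4^m$ steps. At their end the distance is at most $3\ell/\gamma$, because $4^m\gamma\ell/6\ge3\ell/\gamma$. By induction, $r_k\le6\ell/\gamma$ for the current $\ell$. Hence $\|d_k\|\le8\ell/\gamma\le2^m\ell$ by (9). ∎

## 4. Convergence of the RAP-method

Suppose that the steps of (1) form a concatenation, in any order and possibly chosen adaptively, of pieces of the following three types:

(i) a single step $\lambda_k\sigma_k$, where $\lambda_k\in[\varepsilon,2-\varepsilon]$ for a fixed $\varepsilon>0$, and $\sigma_k$ is given by (2), or by (3) if $A$ is affine;

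(ii) a single $\ell_k$-step, where the sum of $\ell_k^2$ over all such steps is finite;

(iii) a sweep of any order.

**Theorem 8.** *For every such choice of steps, $(x_k)$ converges weakly to a point of $F$.*

**Proof.** Split the sweeps into their blocks, and call each block and each single step a *segment*. Let the segments begin at $k_0<k_1<\cdots$. By (4), (17) and (18), for every $z\in F$,
$$\|x_{k_{i+1}}-z\|^2\le\|x_{k_i}-z\|^2-e_i+e_i',$$
where $e_i'\ge0$ and $\sum e_i'<\infty$. In the three cases, $e_i$ equals
$$\varepsilon^2\sigma_{k_i}^2\|d_{k_i}\|^2,\qquad\tfrac12\|d_{k_i}\|^2,\qquad\tfrac12s_q^2\|d_{k_{i+1}}\|^2,$$
respectively. Hence $(\|x_{k_i}-z\|)_i$ converges and $e_i\to0$.

Along the single steps, both $\|d_{k_i}\|$ and $\mu_{k_i}\|d_{k_i}\|$ tend to zero. Since $I-T$ is Lipschitz, so does $\|d_{k_{i+1}}\|$. Along the blocks, $s_q\|d_{k_{i+1}}\|\to0$. Thus $d_{k_i}\to0$.

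By demiclosedness, every weak cluster point of $(x_{k_i})$ lies in $F$. By Opial's lemma, $x_{k_i}\rightharpoonup x^*\in F$ [BC17, Corollary 4.28 and Lemma 2.47].

If segment $i$ is a block $W_q$, its iterates lie within $3s_q\|d_{k_i}\|$ of $x_{k_i}$, by (17). For $q=0$ this bound tends to zero. For $q\ge1$ the preceding segment is $W_{q-1}$, so the bound is at most $9s_{q-1}\|d_{k_i}\|=9\sqrt{2e_{i-1}}$, which also tends to zero. Therefore $x_k\rightharpoonup x^*$. ∎

For $0<\eta\le R/2$ put
$$k(\eta)=\min\{k:\|d_k\|\le\eta\}.$$
Below, $C$ denotes absolute constants.

**Theorem 9.** *Let $(x_k)$ be generated by (1) with Rule R.*

(a) *The sequence converges weakly to a point $x^*\in F$, and*
$$k(\eta)\le C(R/\eta)^{1/p},\qquad 1/p<0.787.$$

(b) *Let $\gamma\in(0,1]$. If $\gamma(x_k)\ge\gamma$ at all $\ell$-steps with $k<k(\eta)$, then*
$$k(\eta)\le\frac C{\gamma^2}\Big(\log\frac R\eta+\log^2\frac2\gamma\cdot\log\frac{7R}{\|d_0\|}+\log^3\frac2\gamma\Big).$$

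(c) *If $\gamma(x_k)\ge\gamma>0$ at all $\ell$-steps, then $x_k\to x^*$ in norm and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{-\gamma^2/256}.$$

**Proof.** Weak convergence follows from Lemma 6 and Theorem 8.

We next count iterations. Suppose that all steps with $k<k(\eta)$ belong to cycles $1,\dots,m$. The searches of these cycles contain at most $C(1+J)m^24^m$ steps, and their sweeps contain at most $Cm^34^m$.

After the $i$-th halving in the contraction of cycle $j$, the test and Lemma 6 allow a step only if $\|d_k\|\le2^{-i}R$. So this contraction contains at most $4^j\log(R/\eta)$ steps with $k<k(\eta)$. Altogether,
$$k(\eta)\le C4^m\big(\log(R/\eta)+m^2J+m^3\big).\tag{20}$$

(a) We may assume $\|d_0\|>\eta$. Let $m\ge1$ be the least integer with $m^34^m\ge(R/\eta)^{1/p}$. If cycle $m$ is completed, then by (17) and Lemma 6 its last point satisfies
$$\|d_k\|\le\frac{5R}{s_{q_m}}\le2^{-pq_m}R\le\eta.$$
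If it is not completed, there are no later cycles. In both cases (20) applies.

By the choice of $m$, we have $m^34^m\le32(R/\eta)^{1/p}$ and $\log(R/\eta)\le Cm$. Also $J\le\log(7R/\eta)\le Cm$. Thus (20) gives the bound.

(b) Let $m$ be the least integer with $2^m\gamma\ge8$, so that $2^m\le16/\gamma$. By Lemma 7, the test of cycle $m$ cannot fail at an index $k<k(\eta)$. Hence (20) applies with this $m$.

(c) We may assume that $d_k\neq0$ for all $k$. Take $m$ as in (b). By Lemma 7, the contraction of some cycle $j\le m$ never ends. In that contraction,
$$\|x_{k+1}-x_k\|\le\max\{\|d_k\|,\ell\}\le2^j\ell,$$
and $\ell$ is halved every $4^j\le256/\gamma^2$ steps. Summing the resulting geometric series proves the claim. ∎

**Remark 10.** The bounds on $k(\eta)$ concern the first iterate with a small residual, since $\|d_k\|$ is not monotone. The length of $W_0$ makes the constant $C$ very large. The sweeps are needed only for the bound in (a): if they are omitted, the same proofs give weak convergence, (b) and (c).

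We do not claim that the exponent in (a) is optimal. For the objective gap of the gradient method, $p$ is optimal among predetermined steps [JH26], but not among adaptive ones [AGD26]. Momentum methods reduce the objective gap at the rate $k^{-2}$ [BT09], but they are not of the form (1).

## 5. Comparison on test problems

### 5.1. Curved sets

Let $z\in F$ and $z'=P_Bz$. Suppose that $\nu$ is a unit vector with $z'=z+\delta\nu$ and
$$\langle\nu,y-z\rangle\le0\quad(y\in A),\qquad\langle\nu,y-z'\rangle\ge0\quad(y\in B).$$
Such a vector always exists when $\delta>0$. Let $A_\rho$ and $B_\rho$ be the closed balls of radius $\rho$ centred at $z-\rho\nu$ and $z'+\rho\nu$. We assume that, for some $0<\rho_1\le\rho_2$:

(H1) $B\supset B_{\rho_1}$, and either $A\supset A_{\rho_1}$ or $A$ is the hyperplane through $z$ orthogonal to $\nu$;

(H2) $A\subset A_{\rho_2}$ or $B\subset B_{\rho_2}$.

The tangent and disjoint instances of the test problems P1 and P2 of [CS08] satisfy these conditions with $\rho_1=\rho_2=1$.

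**Proposition 11.** *Under (H1) and (H2), $F=\{z\}$, and every $x\in A$ satisfies*
$$\|x-z\|\le\max\big\{2\|x-Tx\|,\ (128\rho_2^2\|x-Tx\|)^{1/3}\big\}.\tag{21}$$
*If $x\ne z$ is a boundary point of $A$, then $\gamma(x)\ge\rho_1/(128\rho_2)$.*

**Proof.** Put $b=P_Bx$, $t=Tx$, $d=x-t$, $c=b-t$ and $r=\|x-z\|$. We have $\|t-z\|\le\|b-z'\|\le r$. By (H2),
$$\|c\|-\delta\ge\langle\nu,b-z'\rangle+\langle\nu,z-t\rangle\ge\frac{\|t-z\|^2}{2\rho_2}.$$
For $x\in F$ the left side vanishes, so $F=\{z\}$.

Let $x\neq z$. If $\|d\|\ge r/2$, then (21) holds, and $\gamma(x)\ge3/8$ by (9). So assume $\|d\|<r/2$. Then $\|t-z\|\geq r/2$, and the last estimate together with (5) gives
$$\|c\|\ge\frac{r^2}{8\rho_2},\qquad2\langle d,x-z\rangle\ge\|d\|^2+\|c\|^2-\delta^2\ge\|d\|^2+\frac{\|c\|r^2}{8\rho_2}.\tag{22}$$
This implies $r^3\le128\rho_2^2\|d\|$, which proves (21).

Now let $x$ be a boundary point. If $A\supset A_{\rho_1}$, choose a unit outer normal $\nu_x$ to $A$ at $x$. Since $z-\rho_1\nu+\rho_1\nu_x\in A$,
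$$\tfrac12\rho_1\|\nu_x-\nu\|^2\le\langle\nu_x,x-z\rangle\le\langle\nu_x-\nu,x-z\rangle.$$
Thus $\|\nu_x-\nu\|\le2r/\rho_1$. If $A$ is the hyperplane, take $\nu_x=\nu$.

The same argument, applied to the outer normal $\nu_b=(x-b)/\|x-b\|$ of $B$ at $b$, gives $\|\nu_b+\nu\|\le2r/\rho_1$. Since $x=P_A(x+\|x-b\|\nu_x)$ and $t=P_Ab$,
$$\|d\|\le\|x-b\|\,\|\nu_x+\nu_b\|\le\frac{4r}{\rho_1}(\|c\|+\|d\|).$$
If $\|d\|\le\|c\|$, then $\|d\|\le8r\|c\|/\rho_1$, and (22) gives the bound on $\gamma(x)$. Otherwise $r\ge\rho_1/8$, and (22) gives
$$\gamma(x)\ge\frac{\|d\|}{2r}\ge\frac r{16\rho_2}\ge\frac{\rho_1}{128\rho_2}.\qquad∎$$

**Corollary 12.** *Assume (H1) and (H2), and let $x_0\neq z$ be a boundary point of $A$. Under Rule R, $x_k\to z$ linearly in norm, and $k(\eta)\le C'\log(R/\eta)$. The constant $C'$ and the bound on the asymptotic rate depend only on $\rho_2/\rho_1$. In particular, they are uniform in $\delta\ge0$ and in the dimension.*

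**Proof.** The set $B$ does not meet the interior of $A$, so $t_k$ is a boundary point of $A$. If $\mu_k\ge1$, then $x_k-\mu_kd_k$ lies on the ray from $x_k$ through $t_k$, at or beyond $t_k$. It is therefore not interior to $A$, and $x_{k+1}$ is a boundary point.

Every $\ell$-step starts at $x_0$ or follows a step with $\mu_k\ge1$. Now apply Proposition 11 and Theorem 9(b) and (c), assuming without loss of generality that $\|d_0\|>\eta$. ∎

By (21), the number of iterations needed to come within a prescribed distance of $z$ is logarithmic as well.

### 5.2. A slow instance for the exact distance

**Example 13.** Fix $\lambda\in(0,2)$ and a small $h>0$. In $\mathbb R^3$ let $A=\mathbb R^2\times\{0\}$, and let $B$ be the line spanned by $(\sqrt{1-h},0,\sqrt h)$. Then $\delta=0$ and $F=\{0\}$.

For $x=(\xi_1,\xi_2,0)$ we have $x-Tx=(h\xi_1,\xi_2,0)$. With $\tilde\delta_k=0$, both (2) and (3) give
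$$\sigma=\frac{h\xi_1^2+\xi_2^2}{h^2\xi_1^2+\xi_2^2}.$$
This depends only on $|\xi_2/\xi_1|$ and takes every value in $(1,1/h)$. For small $h$ we can therefore choose $x_0$ of norm $R$ with $\lambda\sigma=2/(1+h)$.

One iteration then maps $(\xi_1,\xi_2)$ to $\frac{1-h}{1+h}(\xi_1,-\xi_2)$, which leaves $\sigma$ unchanged. Hence
$$\|d_k\|\ge h\Big(\frac{1-h}{1+h}\Big)^kR\qquad\text{for all }k.$$
For all small $\eta/R$, the choice $h=e\eta/R$ gives $k(\eta)\ge1/(3h)\ge R/(9\eta)$. So, with any constant relaxation parameter, the step sizes (2) and (3) with exact $\delta$ do not satisfy the bound of Theorem 9(a).
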